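# Order Preserving Regression Estimators With an Application to Bandwidth Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $y_0,\dots,y_n$ be independent normal observations with variance $\sigma^2$ and means $\mu(i/n)$. An estimator of $\mu$ is order preserving if raising an observation never lowers the fitted curve. We determine what this property costs in integrated mean squared error, without assuming linearity. Over periodic Sobolev ellipsoids of order $s>1/2$, it costs nothing asymptotically when $s\le1$. It costs a constant factor, which we characterize exactly, when $1<s\le2$. When $s>2$ it limits the rate to $n^{-4/5}$. At $s=2$, Epanechnikov's kernel is asymptotically minimax among all order preserving estimators.

For known $\sigma$, we construct a single order preserving estimator that attains the minimax rate $n^{-2s/(2s+1)}$ over every Besov ball with $p\ge1$ and $1/p<s<2$. There is no logarithmic loss and no boundary condition. As an application, we show that no order preserving estimator can match the best bandwidth of a kernel smoother up to a constant factor and a remainder $o(n^{-4/5})$, uniformly over quadratics with bounded coefficients.

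Keywords: Nonparametric regression; Cesàro means; Saturation; Pinsker's constant; Adaptive estimation

## 1. Introduction

Many regression smoothers respect the order of the data. Examples are kernel and nearest neighbor estimators with nonnegative weights, running medians, isotonic least squares, and total variation denoising with a fixed penalty. Among trigonometric series estimators, the Cesàro means have this property. Eubank, Hart and Speckman (1987) considered them because they turn positive data into a positive curve. They found that, for a nonconstant regression function, the Cesàro mean of the cosine series converges no faster than $n^{-2/3}$, however smooth the function is. They left the reader to weigh that loss against the qualitative gain. In this paper we determine how much of the loss is unavoidable.

Suppose that
$$y_i=\mu(t_i)+\epsilon_i,\qquad t_i=i/n,\quad i=0,\dots,n, \tag{1.1}$$
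where $\mu$ is a bounded Borel function on $[0,1]$ and the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables. An estimator is a jointly measurable function $\hat\mu(t;y)$. We call it *order preserving* if
$$y_i\le y_i'\ \text{ for all } i\quad\text{implies}\quad \hat\mu(t;y)\le\hat\mu(t;y')\ \text{ for all } t. \tag{1.2}$$
For linear estimators, (1.2) is the same as positivity. For nonlinear ones positivity alone is no real restriction, since one can take a positive part, and (1.2) is the natural substitute. It should not be confused with preserving monotonicity in $t$, which is studied by Pinelis (2020). Performance is measured by the integrated mean squared error (IMSE)
$$R(\hat\mu,\mu)=\int_0^1E\big(\hat\mu(t;y)-\mu(t)\big)^2dt. \tag{1.3}$$

The linear theory is classical. Positive linear operators saturate at second order (Korovkin, 1960), and Epanechnikov (1969) found the best nonnegative kernel. Fan (1993) showed that local linear fitting with this kernel is asymptotically minimax among linear smoothers at a point. Without noise, there are nonlinear versions of Korovkin's convergence theorem (Gal and Niculescu, 2020) and an accuracy barrier for nonlinear monotone difference schemes (Harten, Hyman and Lax, 1976).

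For unrestricted estimators, the exact minimax IMSE over Sobolev classes is due to Pinsker (1980) and Nussbaum (1985). Adaptation over Besov classes without logarithmic loss can be achieved by wavelet methods such as block thresholding (Hall, Kerkyacharian and Picard, 1998; Cai, 1999). Those methods rely on contrasts of the observations and do not satisfy (1.2). We know of no earlier minimax or adaptation theory for the whole class (1.2).

In Section 2 we show that no order preserving estimator beats the rate $n^{-4/5}$, except on a negligible set of regression functions. We then find the exact asymptotic minimax IMSE under (1.2) for Sobolev smoothness $1/2<s\le2$. On these classes nonlinearity gains nothing.

Section 3 shows that nonlinearity gains a great deal when the smoothness is unknown or varies with $t$. Given $\sigma$, one order preserving estimator attains the unrestricted minimax rates over a full range of Besov type classes with $s\le2$. These include classes on which every linear estimator is too slow.

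In Section 4 we apply the same ideas to bandwidth selection. Proofs are collected in Section 5.

## 2. Minimax Risk of Order Preserving Estimators

Let $\mathcal Q$ be either the span of $1,t,t^2$ or the span of $1,\cos2\pi t,\sin2\pi t$, equipped with Lebesgue measure on the three coefficients. These are Korovkin's test spaces. Within either one, least squares has IMSE of order $n^{-1}$.

**Theorem 1.** Let $G\subset\mathcal Q$ have finite positive measure. There is a $c>0$, depending only on $G$ and $\sigma$, such that for all large $n$, every $\mu_0$ and every order preserving $\hat\mu$,
$$\int_GR(\hat\mu,\mu_0+q)\,dq\ \ge\ c\,n^{-4/5}. \tag{2.1}$$
Consequently, for any $\mu_0$ and any sequence $\hat\mu_n$ of order preserving estimators, $\limsup n^{4/5}R(\hat\mu_n,\mu_0+q)>0$ for almost every $q\in\mathcal Q$.

Saturation is therefore caused by (1.2) and not by linearity. To see what happens at lower smoothness, let $\mathcal E(s,L)$, $s>1/2$, be the set of continuous periodic functions $\mu(t)=\sum\mu_ke^{2\pi ikt}$ with
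$$\sum_k|2\pi k|^{2s}|\mu_k|^2\le L^2 .$$
For $s=1,2$, let $\mathcal W(s,L)$ be the larger class of functions on $[0,1]$ with $\int(\mu^{(s)})^2\le L^2$ and no boundary conditions.

For a symmetric probability density $K$ with characteristic function $\hat K$, put $\beta_s(K)=\sup_{\omega\ne0}|1-\hat K(\omega)|/|\omega|^s$. Define
$$V_s=\inf_K\Big\{\int K^2+\beta_s(K)^2\Big\}. \tag{2.2}$$
This is to be compared with Pinsker's constant
$$V_s^0=(2s+1)^{1/(2s+1)}\Big[\frac{s}{\pi(s+1)}\Big]^{2s/(2s+1)},$$
which replaces $V_s$ in (2.3) below when all estimators are allowed.

**Theorem 2.** Let $1/2<s\le2$ and $L>0$. As $n\to\infty$, with the infimum taken over all order preserving estimators,
$$\inf_{\hat\mu}\sup_{\mu\in\mathcal E(s,L)}R(\hat\mu,\mu)=\big(V_s+o(1)\big)\,L^{2/(2s+1)}\Big(\frac{\sigma^2}{n}\Big)^{2s/(2s+1)}. \tag{2.3}$$
The following also hold.

i) $V_s=V_s^0$ for $s\le1$, and $V_s>V_s^0$ for $1<s\le2$. In particular, $V_2=\frac34\,15^{-1/5}$.

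ii) For $s=1,2$, (2.3) holds with $\mathcal W(s,L)$ in place of $\mathcal E(s,L)$.

iii) If instead $s>2$, the left side of (2.3) is of exact order $n^{-4/5}$.

The estimators that attain ii) are simple. Let $\tilde y$ be the piecewise linear interpolant of the data, and let $\varphi_0=1$ and $\varphi_j(t)=\sqrt2\cos\pi jt$. For $s=1$ we use the Cesàro mean of the cosine series,
$$\sum_{j=0}^\lambda\Big(1-\frac{j}{\lambda+1}\Big)\varphi_j(t)\int_0^1\tilde y\,\varphi_j . \tag{2.4}$$
Apart from the quadrature rule, this is the estimator of Eubank, Hart and Speckman. Its weights are Pinsker's weights for $s=1$, which explains why positivity is free there.

For $s=2$ we use Epanechnikov's kernel, with a bandwidth that shrinks near the endpoints:
$$\hat\mu_g(t)=\frac34\int_{-1}^1(1-v^2)\,\tilde y\big(t+g(t)v\big)\,dv,\qquad g(t)=\min(g,t,1-t). \tag{2.5}$$

Numerically, $V_2=0.436$ and $V_2^0=0.399$. Thus order preservation costs about 9 percent over $\mathcal W(2,L)$, and no nonlinear device satisfying (1.2) can recover any of it. The reason is Lemma 2 of Section 5, which shows that under any Gaussian prior an order preserving estimator can be replaced, without loss, by an affine one with nonnegative weights. We have not determined the constant in iii).

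## 3. An Adaptive Order Preserving Estimator

The estimators (2.4) and (2.5) must be tuned to $s$ and $L$, and they are linear. We now ask whether (1.2) is compatible with adaptation. Define
$$\operatorname{osc}(t,h)=\inf_{\alpha\ \text{affine}}\ \sup_{u\in[0,1],\,|u-t|<h}|\mu(u)-\alpha(u)| .$$
Let $\mathcal F(s,p,L)$ be the class of $\mu$ for which
$$\|\operatorname{osc}(\cdot,h)\|_{L_p[0,1]}\le Lh^s\quad\text{for all }h>0. \tag{3.1}$$

For $p\ge1$ and $1/p<s<2$, every ball of the Besov space $B^s_{p,\infty}$, and hence of $B^s_{p,q}$, lies in such a class (Triebel, 1992, Theorem 3.5.1). Direct estimates cover three further cases:

- balls of functions of bounded variation, with $s=p=1$;
- balls of functions whose derivative has bounded variation, with $s=2$ and $p=1$;
- the classes $\mathcal W(s,L)$, with $p=2$.

The estimator is built from one-sided tests of whether a line lies above the regression function. For integers $k\ge2$, set
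$$\ell_k=4^k,\qquad W_k=4^{k^2},\qquad 1-\Phi(x_k)=2^{-k},$$
where $\Phi$ is the standard normal distribution function. Suppose that numbers $Y_r$ are indexed by an interval $V$ of integers. An affine function $f$ is a *$k$-ceiling on $V$* if

(a) $Y_r-f(r)\le4k$ for all $r\in V$, and

(b) in every run of $\ell_k$ consecutive integers of $V$, at most $2^{k+1}$ satisfy $Y_r-f(r)>x_k$.

Call $b=1,3,9,\dots$ a *level*, and put $\sigma_b=\sigma/\sqrt b$. Let $Y_b(i)$ be the mean of the $b$ consecutive observations centered at $y_i$. With $n_i=\min(i,n-i,n^{4/5})$, level $b$ is *used* at $i$ if $b\le\max(1,n_i)$. The pair $(b,k)$ is *available* at $i$ if $(W_k+1)b\le n_i$.

For an available pair, take $Y_r=Y_b(i+rb)/\sigma_b$ for $|r|\le W_k$, and define
$$A_{b,k}(i)=\sigma_b\inf\{f(0):f\text{ is a $k$-ceiling on }\{-W_k,\dots,W_k\}\}. \tag{3.2}$$
Let $A_b(i)$ be the minimum of $Y_b(i)$ and all the available $A_{b,k}(i)$. Let $B_b(i)$ be the negative of the value of $A_b(i)$ computed from the data $-y$. Then $A_b(i)\le Y_b(i)\le B_b(i)$.

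To estimate $\mu(t_i)$, start with $z=y_i$. Run through the levels used at $i$, from the largest to the smallest, and at each one make the replacement
$$z\ \leftarrow\ \operatorname{median}\{A_b(i),\,z,\,B_b(i)\}. \tag{3.3}$$
The final value is $\mu^*(t_i)$. Between design points, $\mu^*$ is defined by linear interpolation.

**Theorem 3.** Assume that $\sigma$ is known. The estimator $\mu^*$ is order preserving and takes its values in $[\min y_i,\max y_i]$. If $1\le p\le\infty$, $0<s\le2$ and $s\ge1/p$, then
$$\sup_{\mu\in\mathcal F(s,p,L)}R(\mu^*,\mu)\le C\,n^{-2s/(2s+1)}, \tag{3.4}$$
where $C$ depends only on $s,p,L$ and $\sigma$.

Each class contains a Hölder ball of order $s$, so no estimator of any kind improves on the rate (3.4) (Stone, 1982). By Theorem 1, no order preserving estimator extends it beyond $s=2$. For Besov balls with $p<2$, the rate is faster than that of any linear estimator (Donoho and Johnstone, 1998). Total variation denoising attains it for $s=p=1$, with a penalty tuned to that class (Mammen and van de Geer, 1997).

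Step (3.3) is an order preserving version of the interval comparisons of Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997). Their intervals have half-width of order $\sigma_b\sqrt{\log n}$, which produces a logarithmic loss. Block thresholding removes the loss by pooling squared contrasts, but (1.2) rules these out.

The ceilings pool exceedance counts instead, as in higher criticism (Donoho and Jin, 2004). The envelope (3.2) is in the spirit of the shape restricted bands of Dümbgen (2003). The new point is that the resulting intervals $[A_b,B_b]$ have two properties at once. They rarely miss by much where $\mu$ is nearly affine on a scale much larger than $b$ (Lemma 4). Yet, at the levels that matter, their average length is only $O(\sigma_b)$ (Lemma 5).

Theorem 3 is an existence result. Its constants are very large, its proof uses the normal tail, and we do not propose $\mu^*$ for practical use.

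## 4. An Application to Bandwidth Selection

In practice the bandwidth of a smoother such as (2.5) is chosen from the data. The usual justification is an oracle inequality, which says that the selected estimator is nearly as good as the best member of the family (see, e.g., Kneip, 1994). Every $\hat\mu_g$ is order preserving, so one might hope for a selection rule that retains this property. Consider the weak requirement
$$R(\hat\mu_n,\mu)\le C\inf_{g>0}R(\hat\mu_g,\mu)+o(n^{-4/5}), \tag{4.1}$$
to hold uniformly over quadratics $\mu$ whose coefficients are at most 3 in absolute value.

**Theorem 4.** There are positive constants $c$ and $\eta_0$, depending only on $\sigma$, with the following property. Let $1/n\le\eta\le\eta_0$, and let $\hat\mu$ be order preserving. If
$$\sup_{|a_0|,|a_1|\le1}R(\hat\mu,\,a_0+a_1t)\le\eta\,n^{-4/5},$$
then
$$\sup_{|a_0|,|a_1|\le3}R(\hat\mu,\,a_0+a_1t-t^2)\ge c\Big(\frac{\log(1/\eta)}{n}\Big)^{4/5}. \tag{4.2}$$
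In particular, no sequence of order preserving estimators satisfies (4.1), for any constant $C$.

Thus a method that tracks the best bandwidth in the sense of (4.1) must sometimes lower the fitted curve when an observation is raised. The theorem also explains the cap $n^{4/5}$ in the definition of $\mu^*$. An order preserving estimator that attains the rate $n^{-4/5}$ on bounded sets of parabolas cannot do better uniformly over straight lines.

The penalty in (4.2) is familiar from estimation at a point (Brown and Low, 1996). For unrestricted estimators it disappears when the squared error is integrated, but under (1.2) it persists.

## 5. Proofs of Theorems

Below, $C$ and $c$ are positive constants that may change from line to line, and $\|\cdot\|$ is the $L_2$ norm. We begin with three facts about interpolation.

Put $e_i(w)=\operatorname{osc}(t_i,w/n)$. If $w\ge1$ and $|t-t_i|\le1/(2n)$, then $e_i(w)\le\operatorname{osc}(t,2w/n)$. Hence, for $\mu\in\mathcal F(s,p,L)$ with $p\le2$,
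$$\Big(\frac1n\sum_ie_i(w)^p\Big)^{1/p}\le C(w/n)^s . \tag{5.1}$$
The interpolant $\tilde\mu=E\tilde y$ differs from $\mu$ by at most $2e_i(2)$ on $[t_i,t_{i+1}]$. Therefore
$$\|\tilde\mu-\mu\|^2\le\frac4n\Big(\sum_ie_i(2)^p\Big)^{2/p}\le Cn^{-(2s+1-2/p)}. \tag{5.2}$$
Finally, $\tilde y=\sum y_i\Lambda_i$ with $\Lambda_i\ge0$, $\sum\Lambda_i=1$ and $\int\Lambda_i\le1/n$. The Cauchy–Schwarz inequality gives
$$\operatorname{var}\int_0^1\tilde y\,\varphi\ \le\ \sigma^2\|\varphi\|^2/n. \tag{5.3}$$

The lower bounds rest on three lemmas. In the first, $q_t\in\mathcal Q$ denotes the function $u\mapsto(u-t)^2$ or $u\mapsto\sin^2\pi(u-t)$, according to the choice of $\mathcal Q$.

**Lemma 1.** Let $\hat\mu$ be order preserving, let $a,\varepsilon>0$, and put $\nu=\varepsilon-aq_t$. If $S=\{\hat\mu(t;y)>\mu(t)+\varepsilon/2\}$, then
$$\Pr\nolimits_{\mu+\nu}(S)\le\big[e^{d^2}\Pr\nolimits_\mu(S)\big]^{1/2},\qquad\text{where } d^2\le C\sigma^{-2}\varepsilon^2\big(1+n\sqrt{\varepsilon/a}\big).$$

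*Proof.* By (1.2), $\Pr_{\mu+\nu}(S)\le\Pr_{\mu+\nu_+}(S)$. The likelihood ratio of $\mu+\nu_+$ to $\mu$ has second moment $e^{d^2}$ under $\mu$, where $d^2=\sigma^{-2}\sum\nu_+(t_i)^2$. Apply the Cauchy–Schwarz inequality. The bound on $d^2$ holds because $\nu\le\varepsilon$ and at most $C(1+n\sqrt{\varepsilon/a})$ design points have $\nu(t_i)>0$. ∎

The next lemma is a consequence of the Gaussian covariance identity (cf. Stein, 1981).

**Lemma 2.** Let $(\theta,y)$ be jointly normal with mean zero, and let $y$ have nonsingular covariance matrix $\Sigma$. If $\delta$ is bounded and nondecreasing in each coordinate, there is a vector $w\ge0$ with $E(\delta(y)-\theta)^2\ge E(w'y-\theta)^2$.

*Proof.* Let $w_*+w'y$ be the $L_2$ projection of $\delta(y)$ on the affine functions of $y$. Since $E(\theta\mid y)$ is linear, the residual is orthogonal to $w_*+w'y-\theta$. This gives the inequality.

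Now $w=E[\delta(y)\Sigma^{-1}y]$. Write $y_{-i}$ for the coordinates other than $y_i$. The $i$th coordinate of $\Sigma^{-1}y$ is a positive multiple of $y_i-E(y_i\mid y_{-i})$. So $w_i$ is a positive multiple of $E\operatorname{cov}(\delta(y),y_i\mid y_{-i})$. This is nonnegative, because $\delta$ is nondecreasing in $y_i$. ∎

Let $\mathcal D$ be the space of real, even, infinitely differentiable functions with compact support in $\mathbb R\setminus\{0\}$. For $\psi\in\mathcal D$, put
$$F(u)=\int\psi(\omega)e^{i\omega u}d\omega,\qquad N=\int|\omega|^s|\psi(\omega)|\,d\omega .$$

**Lemma 3.** For $0<s\le2$, the infimum in (2.2) is attained, and
$$V_s=\sup_{\psi\in\mathcal D}\big\{2F(0)-\|F_+\|^2-N^2\big\}.$$

*Proof.* For even nonnegative $K\in L_2(\mathbb R)$, define
$$\Psi(K,\psi)=\|K\|^2+2\int\psi(1-\hat K)-N^2=\|K\|^2-2\int KF+2F(0)-N^2 .$$
This function is convex and weakly lower semicontinuous in $K$, and concave in $\psi$. The sublevel sets of $\Psi(\cdot,0)$ are weakly compact. Under exactly these conditions, the lopsided minimax theorem (Aubin and Ekeland, 1984, Chapter 6, Section 2) gives $\min_K\sup_\psi\Psi=\sup_\psi\inf_K\Psi$.

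The infimum over $K$ is attained at $K=F_+$ and equals the expression in braces. The supremum over $\psi$ is $\|K\|^2+\beta^2$, where $\beta$ is the essential supremum of $|1-\hat K|/|\omega|^s$.

It remains to check that $K$ is a density when $\beta<\infty$. The integral $\int K(u)e^{-\varepsilon^2u^2/2}du$ is the mean of $\hat K$ under the $N(0,\varepsilon^2)$ law, and so tends to 1 as $\varepsilon\to0$. Monotone convergence gives $\int K=1$. ∎

**Proof of Theorem 1.** Write $r(q,t)$ for the mean squared error at $t$ when the regression function is $\mu_0+q$. Take $\varepsilon=n^{-2/5}$ and $\nu_t=\varepsilon-aq_t$. Translation is continuous in $L_1$. We can therefore fix $a>0$ so small that $|G\cap(G-\nu_t)|\ge|G|/2$ for all $t$ and all large $n$.

In Lemma 1, $d^2$ is then bounded. With $\mu=\mu_0+q$, either $\Pr_\mu(S)\ge e^{-d^2}/4$ or $\Pr_{\mu+\nu_t}(S)\le1/2$. In either case,
$$r(q,t)+r(q+\nu_t,t)\ge\varepsilon^2e^{-d^2}/16 .$$
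Integrate over $q\in G\cap(G-\nu_t)$ and then over $t$. The left side contributes at most $2\int_GR(\hat\mu,\mu_0+q)\,dq$, and (2.1) follows.

If $n^{4/5}R(\hat\mu_n,\mu_0+q)\to0$ on a set of positive measure, Egorov's theorem gives uniform convergence on a subset $G$ of finite positive measure. This contradicts (2.1). ∎

**Proof of Theorem 2.** Put $h=(\sigma^2/(nL^2))^{1/(2s+1)}$ and $\rho=L^2h^{2s}=\sigma^2/(nh)$. The right side of (2.3) is $(V_s+o(1))\rho$.

We first prove the lower bound, using a Gaussian prior as Pinsker did. Fix a nonzero $\psi\in\mathcal D$ and $0<\kappa<1$. Let $\Delta=2\pi h$, $\omega_k=k\Delta$ and $\psi_k=\psi(\omega_k)$. Let $\mu$ be the real stationary Gaussian process with mean zero whose Fourier coefficients have variances
$$\tau_k=\frac{\kappa\rho\Delta|\psi_k|}{N|\omega_k|^s}\quad(k\neq0),\qquad\tau_0=0 .$$
Then $\sum|2\pi k|^{2s}|\mu_k|^2$ is a sum of $O(1/h)$ independent exponential variables, each with mean $O(h)$. Its mean tends to $\kappa L^2$. By Bernstein's inequality, $\mu\in\mathcal E(s,L)$ except with probability at most $e^{-c/h}$.

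Since $s>1/2$, the members of $\mathcal E(s,L)$ with integral zero are bounded by a constant $M$. Truncating $\hat\mu$ to $[-M,M]$ preserves (1.2) and does not increase its risk at these functions. After truncation, the event $\mu\notin\mathcal E(s,L)$ contributes $O(e^{-c/(2h)})=o(\rho)$ to the Bayes risk. It is therefore enough to bound the Bayes risk of a bounded order preserving estimator.

By Lemma 2, the Bayes risk at $t$ is at least
$$\sum_k\tau_k|1-z_k|^2+\sigma^2\sum_iw_i^2,\qquad z_k=\sum_iw_ie^{2\pi ik(t_i-t)}, \tag{5.4}$$
for some $w\ge0$. Whenever $\psi_k\ne0$,
$$\tau_k|1-z_k|^2\ge2\rho\Delta\psi_k\operatorname{Re}(1-z_k)-(\rho\Delta\psi_k)^2/\tau_k .$$
By Poisson summation,
$$F_h(u)=\Delta\sum_k\psi_ke^{2\pi iku}=\sum_{j\in\mathbb Z}F\big((u+j)/h\big).$$
Also, $\sigma^2w_i^2-2\rho w_ix\ge-\rho^2x_+^2/\sigma^2$ for every real $x$, because $w_i\ge0$. Hence (5.4) is at least
$$\rho\Big\{2F_h(0)-\frac N\kappa\,\Delta\sum_k|\omega_k|^s|\psi_k|-\frac1{nh}\sum_iF_h(t_i-t)_+^2\Big\}.$$
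Since $F$ is a Schwartz function and $nh\to\infty$, the braces tend to $2F(0)-N^2/\kappa-\|F_+\|^2$, uniformly in $t$. Integrate over $t$, let $\kappa\to1$, and apply Lemma 3. This proves the lower bound for $\mathcal E(s,L)$, and hence for $\mathcal W(s,L)$.

For the upper bound, let $K$ attain (2.2). Convolve it with a narrow rescaling of the density proportional to $(\sin u/u)^4$. This does not increase $\|K\|$, and it increases $\beta_s(K)$ by an arbitrarily small amount. We may therefore assume that $\hat K$ has compact support.

Let $\hat\mu$ be the convolution of $h^{-1}K(\cdot/h)$ with the periodic extension of $\tilde y$. It is order preserving. By (5.3), its integrated variance is at most
$$\frac{\sigma^2}n\sum_k\hat K(\omega_k)^2=\rho\big(\|K\|^2+o(1)\big).$$
The norm of its bias is at most $\beta_s(K)Lh^s+\|\tilde\mu-\mu\|$. The last term is $O(n^{-s})=o(h^s)$ by (5.2), since $\mathcal E(s,L)\subset\mathcal F(s,2,CL)$. This proves (2.3).

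To prove i), note that $|\hat K(\omega)|\ge(1-\beta|\omega|^s)_+$ when $\beta=\beta_s(K)$. Plancherel's identity gives
$$V_s\ge\min_{\beta>0}\Big\{\beta^2+\frac1{2\pi}\int(1-\beta|\omega|^s)_+^2\,d\omega\Big\}=V_s^0 .$$
The infimum in (2.2) is attained, so equality holds if and only if $\phi(\omega)=(1-|\omega|^s)_+$ is a characteristic function. For $s\le1$ it is one, by Pólya's criterion.

Conversely, if $\phi$ is a characteristic function, then the sequence $\phi(j/2)$ is positive definite. This means that $1+2\phi(1/2)\cos x\ge0$ for all $x$ (cf. Boas and Kac, 1945). Hence $1-2^{-s}\le1/2$, that is, $s\le1$.

For $s=2$ we have $\beta_2(K)=\frac12\int u^2K(u)\,du$. Epanechnikov's kernel minimizes $\|K\|$ for a given second moment, so
$$V_2=\min_{v>0}\Big\{\frac3{5v}+\frac{v^4}{100}\Big\}=\frac34\,15^{-1/5}.$$

Next consider ii). The estimator (2.4) is order preserving because the Fejér kernel is nonnegative. We have $\sum_j(\pi j)^2(\int\mu\varphi_j)^2=\|\mu'\|^2$. By (5.2) and (5.3), the IMSE of (2.4) on $\mathcal W(1,L)$ is at most
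$$\Big(\frac L{\pi(\lambda+1)}+\frac Cn\Big)^2+\frac{\sigma^2}n\Big(\frac\lambda3+C\Big).$$
The minimum over $\lambda$ is $(V_1^0+o(1))\rho$.

For (2.5), Taylor's formula shows that smoothing $\mu$ itself produces the error $\int\mu''(t+x)H_{g(t)}(x)\,dx$, where
$$H_g(x)=\frac34\int_{-1}^1(1-v^2)(gv-|x|)_+\,dv .$$
The function $H_g$ is nonnegative, increases with $g$, and has integral $g^2/10$. By Young's inequality, this error has norm at most $g^2\|\mu''\|/10$. In addition, $\sup|\tilde\mu-\mu|\le n^{-3/2}\|\mu''\|$. The variance at $t$ is at most $\sigma^2\min\{1,3/(5ng(t))\}$. Therefore
$$R(\hat\mu_g,\mu)\le\Big(\frac{g^2}{10}+n^{-3/2}\Big)^2\|\mu''\|^2+\frac{3\sigma^2}{5ng}+\frac{C\sigma^2\log n}n . \tag{5.5}$$
The choice $g=15^{1/5}h$ gives $(V_2+o(1))\rho$.

Finally, for $s>2$ the class $\mathcal E(s,L)$ lies in $\mathcal E(2,L)$ and contains a neighborhood of zero in the trigonometric space $\mathcal Q$. So iii) follows from (2.3) and Theorem 1. ∎

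Theorem 3 requires two lemmas about ceilings. In both, $Y_r=m_r+Z_r$ with independent standard normal $Z_r$, and we write $\ell,W,x$ for $\ell_k,W_k,x_k$. Note that $x_k>0$ and that $x_k/\sqrt k$ has a positive limit.

**Lemma 4.** Let $V=\{-W,\dots,W\}$, and let $f$ be a fixed affine function with $f(r)\ge m_r$ on $V$. The probability that $f$ is not a $k$-ceiling on $V$ is at most $CW_{k+1}^{-4}$, where $C$ is an absolute constant.

*Proof.* Condition (a) fails at a given $r$ with probability at most $e^{-8k^2}$. In a given run, the count in (b) is stochastically smaller than a binomial variable with mean $2^k$. By Chernoff's bound, it exceeds $2^{k+1}$ with probability at most $\exp(-2^k/3)$. Multiply the sum of these two bounds by $2W+1$, and use $5\log4<8$. ∎

**Lemma 5.** Let $V$ consist of $W$ consecutive integers, and let $Q$ be the middle $W/2$ of them. Suppose that $|m_r-f_0(r)|\le a$ on $V$ for some affine $f_0$. Let $\Gamma$ be the pointwise infimum of all $k$-ceilings on $V$. Then, for absolute constants $C$ and $c$,
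$$\frac1{|Q|}\sum_{r\in Q}\Pr\{m_r>\Gamma(r)+3\}\le Ce^{-c\sqrt k}+C\,\frac{\ell^2a}{W^2}.$$

*Proof.* Divide $Q$ into blocks of $\ell$ consecutive integers. We show first that a ceiling can rarely lie well below many of the $m_r$ in a block. We then show that on most blocks $\Gamma$ is close to a single ceiling.

Put $\pi_k=4e^{1/2-x}$, and fix a block $J$. As $f$ ranges over all affine functions, the sets
$$S_f=\{r\in J:m_r>f(r)+1\}$$
form a nonrandom class with at most $(\ell+1)^2$ members, since $\ell$ lines cut the plane of coefficients of $f$.

Shifting the normal density shows that $1-\Phi(x-1)\ge e^{x-1/2}(1-\Phi(x))$. So if $|S_f|\ge\pi_k\ell$, the number of $r\in S_f$ with $Z_r>x-1$ is binomial with mean at least $2^{k+2}$. It exceeds $2^{k+1}$ except with probability at most $\exp(-2^{k-1})$. Each such $r$ satisfies $Y_r-f(r)>x$, so $f$ then violates (b). Hence, outside an event of probability at most $(\ell+1)^2\exp(-2^{k-1})$,
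$$|S_f|<\pi_k\ell\quad\text{for every $k$-ceiling } f. \tag{5.6}$$

Now let $D=a+\max_V|Z_r|+4k$. The function $f_0+D$ is a ceiling. By (a), every ceiling is at least $f_0-D$ at both ends of $V$. Thus $|\Gamma-f_0|\le D$ on the real interval spanned by $V$.

As an infimum of affine functions, $\Gamma$ is concave on that interval. The points of $Q$ are at distance at least $W/4$ from its ends. Therefore the slope of $\Gamma$ varies by at most $16D/W$ over the span of $Q$.

For a block $J$ with endpoints $u_0,u_1$ and midpoint $u$, put
$$\Delta_J=2\Gamma(u)-\Gamma(u_0)-\Gamma(u_1)\ge0 .$$
This is at most $\ell/2$ times the decrease in the slope of $\Gamma$ across $J$, so $\sum_J\Delta_J\le8\ell D/W$. The blocks with $\Delta_J>1$ therefore cover a fraction at most $16\ell^2D/W^2$ of $Q$.

If $\Delta_J\le1$, choose a ceiling $f$ with $f(u)\le\Gamma(u)+1/2$. The function $f-\Gamma$ is convex and nonnegative. Its values at $u_0$ and $u_1$ add up to $2(f-\Gamma)(u)+\Delta_J\le2$, so $f\le\Gamma+2$ on $J$. When (5.6) holds, it follows that fewer than $\pi_k\ell$ points of $J$ have $m_r>\Gamma(r)+3$.

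The average in the lemma is thus at most
$$\pi_k+(\ell+1)^2\exp(-2^{k-1})+16\,\ell^2E(D)/W^2 .$$
Since $E(D)\le a+Ck$, the result follows. ∎

**Proof of Theorem 3.** Raising an observation can only shrink the set of ceilings. Hence $A_b(i)$ and $B_b(i)$ are nondecreasing in $y$. Medians and linear interpolation also preserve order, so $\mu^*$ satisfies (1.2). Constant data are reproduced exactly, and (1.2) then gives the assertion about the range of $\mu^*$.

Since $\mathcal F(s,p,L)\subset\mathcal F(s,2,L)$ for $p>2$, we may assume that either $p=2$, or $p<2$ and $s\ge1/p$. In both cases
$$\gamma=(s+\tfrac12)p>1,\qquad 2s+1-\frac2p\ge\frac{2s}{2s+1}.$$
By (5.2) and the convexity of the square, it suffices to bound $n^{-1}\sum_iE(\mu^*(t_i)-\mu(t_i))^2$.

Let $b_0$ be the largest level not exceeding $n^{2s/(2s+1)}$. For $w\geq1$ and any level $b$, (5.1) gives
$$\Big(\frac1n\sum_i\big(e_i(w)/\sigma_b\big)^p\Big)^{1/p}\le C(w/b)^s(b/b_0)^{s+1/2}. \tag{5.7}$$

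*Step 1: the intervals are short on average.* Let $m_b(i)=EY_b(i)$, and put
$$D_b(i)=\max\{m_b(i)-A_b(i),\ B_b(i)-m_b(i)\}/\sigma_b\ \ge0 .$$
We claim that, for every $\nu\ge1$ and every level $b\le b_0$,
$$\frac1n\sum_{i:\ b\text{ used at }i}E\,D_b(i)^\nu\le C_\nu . \tag{5.8}$$
By symmetry we need only treat the term involving $A_b$. Let $E_k(i)$ be the event that $(b,k)$ is available at $i$ and $m_b(i)-A_{b,k}(i)>3\sigma_b$.

Fix $k$ and a residue class $i=i_0+rb$ modulo $b$. Divide the indices $r$ into consecutive groups $Q$ of size $W/2$, where $W=W_k$. Keep only the groups that contain an index at which $(b,k)$ is available. Let $V$ be $Q$ extended by $W/4$ on each side.

For every $r\in Q$, the set $V$ lies within $\{r-W,\dots,r+W\}$. At an available index, every ceiling on this larger window is also a ceiling on $V$. Hence $A_{b,k}(i)\ge\sigma_b\Gamma(r)$, with $\Gamma$ as in Lemma 5. That lemma applies with $a$ equal to the smallest value of $e_i((W+1)b)/\sigma_b$ over the group.

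Summing over groups and residue classes, and using (5.7) with $p\ge1$, we obtain
$$\frac1n\sum_i\Pr(E_k(i))\le Ce^{-c\sqrt k}+C\ell_k^2W_k^{s-2}(b/b_0)^{s+1/2}.$$
If $s<2$, the last term is at most $C4^{2k-(2-s)k^2}$. If $s=2$, availability requires $W_kb\le n^{4/5}<3b_0$, and the last term is at most $C\ell_k^2W_k^{-5/2}$. In both cases the whole right side is at most $Ce^{-c\sqrt k}$.

Put $Z=(Y_b(i)-m_b(i))/\sigma_b$. Condition (a) gives $A_{b,k}(i)\ge Y_b(i)-4k\sigma_b$. Therefore
$$\frac{m_b(i)-A_b(i)}{\sigma_b}\le3+|Z|+\sum_{k\ge2}(4k+|Z|)\,1_{E_k(i)} .$$
Apply the Minkowski and Cauchy–Schwarz inequalities to the average over $i$ and the data. The $L_\nu$ norm of the right side is at most $C_\nu+C_\nu\sum_kk\,e^{-c\sqrt k/(2\nu)}$, which is finite. This proves (5.8).

*Step 2: the error at one design point.* Let $b_*=b_*(i)$ be the largest level $b\le b_0$ that is used at $i$ and satisfies $e_i(b)\le\sigma_b$. If there is none, put $b_*=1$. This level is not random.

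A centered average reproduces affine functions, so $|m_{b_*}(i)-\mu(t_i)|\le2\sigma_{b_*}$. Immediately after (3.3) has been applied at level $b_*$, we therefore have
$$|z-\mu(t_i)|\le\sigma_{b_*}\big(2+D_{b_*}(i)\big).$$
A later application at level $b$ leaves an error no larger than the maximum of the previous error, $A_b(i)-\mu(t_i)$ and $\mu(t_i)-B_b(i)$.

Consider a level $b<b_*$, and write $M=b_*/b$. There is an affine $\alpha$ with $|\mu-\alpha|\le\sigma_{b_*}$ at all points within distance less than $b_*/n$ of $t_i$. Let $k$ be the largest index with $W_k+1\le M$. Then $(b,k)$ is available at $i$, and $M\le W_{k+1}$.

Apply Lemma 4 to $f(r)=(\alpha(t_{i+rb})+\sigma_{b_*})/\sigma_b$. It gives
$$\Pr\{A_b(i)>\mu(t_i)+2\sigma_{b_*}\}\le CM^{-4}.$$
If no such $k$ exists, then $M\le W_2$ and this bound holds trivially.

We always have $A_b(i)\le Y_b(i)\le\mu(t_i)+2\sigma_{b_*}+\sigma_b|Z|$. By the Cauchy–Schwarz inequality,
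$$E\big(A_b(i)-\mu(t_i)-2\sigma_{b_*}\big)_+^2\le C\sigma_b^2M^{-2}=C\sigma_{b_*}^2/M .$$
The same bound holds for $B_b(i)$, with signs reversed. Summing over $M=3,9,\dots$ yields
$$E\big(\mu^*(t_i)-\mu(t_i)\big)^2\le C\sigma_{b_*}^2\big(1+E\,D_{b_*}(i)^2\big). \tag{5.9}$$

*Step 3: summation.* If $b_*(i)=b<b_0$, then either $\min(i,n-i)<3b$ or $e_i(3b)>\sigma_{3b}$. By (5.7) and Markov's inequality, the proportion of indices with $b_*(i)=b$ is at most
$$Cb/n+C(b/b_0)^\gamma .$$
This bound holds trivially for $b=b_0$.

Choose $\nu\ge5$ so large that $\gamma(1-1/\nu)>1$. By (5.9), Hölder's inequality and (5.8),
$$\frac1n\sum_iE\big(\mu^*(t_i)-\mu(t_i)\big)^2\le C\sum_{b\le b_0}\frac1b\Big\{\Big(\frac bn\Big)^{1-1/\nu}+\Big(\frac b{b_0}\Big)^{\gamma(1-1/\nu)}\Big\}\le C\big(n^{-1+1/\nu}+b_0^{-1}\big),$$
where the sum runs over levels. Both terms are $O(n^{-2s/(2s+1)})$, and (3.4) follows. ∎

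**Proof of Theorem 4.** Apply Lemma 1 with $q_t(u)=(u-t)^2$, $a=1$, $\mu(u)=a_0+a_1u$ and
$$\varepsilon=c_1\big(n^{-1}\log(1/\eta)\big)^{2/5}.$$
Take $\eta_0\le1/e$. If $c_1$ is small enough, then $\varepsilon\le1$ and $e^{d^2}\le\eta^{-1/2}$.

Let $(a_0,a_1,t)$ be uniform on $[-1,1]^2\times[0,1]$. By Markov's inequality, the average of $\Pr_\mu(S)$ is at most $4\eta n^{-4/5}/\varepsilon^2\le C\eta$. Lemma 1 and Jensen's inequality show that the average of $\Pr_{\mu+\nu}(S)$ is at most $C\eta^{1/4}$. This is below $1/2$ if $\eta_0$ is small enough. Hence the average mean squared error at $t$ under $\mu+\nu$ is at least $\varepsilon^2/8$.

Now
$$(\mu+\nu)(u)=(a_0+\varepsilon-t^2)+(a_1+2t)u-u^2 .$$
For each $t$, the first two coefficients range over a translate of $[-1,1]^2$ contained in $[-3,3]^2$. It follows that the average IMSE over the parabolas in (4.2) is at least $\varepsilon^2/72$. This proves (4.2).

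By (5.5), $\inf_gR(\hat\mu_g,\mu)$ is $O(n^{-1}\log n)$ for straight lines and $O(n^{-4/5})$ for the parabolas in (4.2). If (4.1) held, we could take $\eta=\eta_n\to0$ while the left side of (4.2) remained $O(n^{-4/5})$. This contradicts (4.2). ∎
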